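\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\T}{^{\mathsf T}}

\title{Filtration Without Loss of Efficiency for Mediation Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mediation effect is a product of regression coefficients, and in large studies these coefficients often vanish together. Filtration exploits this by setting to zero the estimates that fail a preliminary test. Leibovici and Goldberg classified the efficiency of the resulting shrinkage estimators, and found gains at some parameter points and losses at others. We show that the losses can be removed. Let $k$ be the degree of the leading Taylor term of the target at the point of shrinkage. For every $k\ge2$, an explicit filtration rule strictly reduces the limiting mean squared error of any asymptotically unbiased base estimator with rate $n^{k/2}$, at every local parameter. For $k=1$ this is impossible. For homogeneous polynomials in the normal model, the improvement holds at every sample size and every parameter point. In particular, the product-of-coefficients estimator is inadmissible, and its risk at the origin can be halved at no cost. We also find how much can be filtered. For a product of $k$ coefficients, the smallest probability of passing the filter at the origin, subject to no loss anywhere, is $\exp\{-(1+o(1))k^2/(2\log2)\}$. We give the sharp worst-case cost of any stricter filter, uniformly in $k$.
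\end{abstract}

\section{Introduction}

Mediation analysis asks how much of the effect of an exposure on an outcome is transmitted by intermediate variables. In a linear model, the effect transmitted by one mediator is a product $\gamma\beta$ of two regression coefficients. The effect transmitted along a chain of $k-1$ mediators is a product of $k$ coefficients.

In genome-wide studies, such as the methylation study of \citet{huang}, most candidate mediators are expected to be related to neither the exposure nor the outcome. Two-stage procedures therefore begin by filtering out the candidates whose estimated coefficients are close to the origin \citep{djo,wang}. \citet{lg} observed that this step turns a base estimator of the effect into a shrinkage estimator, which is zero when the candidate is filtered and is unchanged otherwise.

Their Theorem~5.2 classifies the efficiency of this estimator by two limits: the filtration probability $L$, and the distance $K$ of the effect from zero in standard deviations of the base estimator. When $L=1$, for example, the ratio of the mean squared errors (MSE) tends to $K^2$. Filtration thus helps when $K$ is small and hurts when it is large. By analogy with Hodges' estimator \citep{lecam}, they regard some loss as the necessary price of the gain.

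For a vector target it is well known that this price can be avoided. In three or more dimensions shrinkage improves the risk everywhere \citep{stein,js}, and positive-part rules improve on preliminary tests \citep{sclove}; \citet{hansen} gives a local asymptotic theory. These results combine the errors of several coordinates, whereas a mediation effect is a single number. It is also classical that the unbiased estimator of a nonnegative quadratic form is improved by truncating it at zero \citep[see][]{saxena,chow}. A mediation effect, however, can take any real value. The closest recent work is that of \citet{bei}, who study targets with vanishing gradient and nonzero Hessian. They prove that regular estimators do not exist there, and note that locally unbiased ones do. After their Theorem~3.1 they remark, without giving a construction at that point, that conventionally efficient estimators can be dominated in local MSE.

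In this work we determine when filtration must cost something, and how much. The answer depends on the degree $k$ of the leading Taylor term of the target. We construct filtration estimators that are more efficient than the base estimator at \emph{every} parameter point, whatever the value of $K$, and show that they exist if and only if $k\ge2$. For $k\ge3$ one shrinkage function serves all targets of the given degree and dimension. This is a Stein effect in which the degree takes the place of the dimension. We then show that, as $k$ grows, a ball of radius $(1+o(1))k/\sqrt{\log2}$ standard errors can be filtered at no cost, and that the constant is sharp. Finally, for products we find the smallest worst-case MSE-ratio, over all estimators, as the filtration probability at the origin tends to one. To our knowledge these results are new, apart from the classical cases of linear and semidefinite quadratic targets.

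Section~\ref{sec:setting} sets up the problem and shows that filters which keep the unfiltered estimates unchanged must lose somewhere. Section~\ref{sec:filt} contains the main results for the normal model. Section~\ref{sec:local} carries the improvement over to general models and to estimated variances. The longer proofs are in the Appendix.

\section{Estimating Mediation Effects}\label{sec:setting}

\subsection{Definitions and Assumptions}

As in \citet[Section~4.1]{lg}, we first take the estimated coefficients to be normal, $\bar\theta\sim\N(\theta,n^{-1}\Sigma)$, with $\Sigma$ known and nonsingular. The target is a homogeneous polynomial in $\theta$. Standardizing preserves the degree and all MSE-ratios, so for every $n$ the problem takes the form
\[
X=h+Z,\qquad Z\sim\N(0,I_d),\qquad h\in\R^d,
\]
with target $\psi(h)$, a nonzero homogeneous polynomial of degree $k\ge1$.

The base estimator is the minimum variance unbiased estimator $H(X)$. It is obtained from $\psi$ by replacing each power $x_i^j$ with the Hermite polynomial $\He_j(x_i)$. If $\psi$ is harmonic, then $H=\psi$. This covers the product $\psi(h)=h_1\cdots h_k$. For an estimator $\delta$, possibly randomized, write
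\[
\sigma^2(h)=\var_h H(X)>0,\qquad K(h)=\frac{\psi(h)}{\sigma(h)},\qquad
M(\delta,h)=\frac{\E_h(\delta-\psi(h))^2}{\sigma^2(h)} .
\]
We use $\varphi$ and $\Phi$ for the standard normal density and distribution function.

\begin{definition}
An estimator $\delta$ is \emph{everywhere more efficient} if $M(\delta,h)<1$ for all $h\in\R^d$. A \emph{filtration estimator} is an estimator $A(X)H(X)$, where the shrinkage function $A:\R^d\to[0,1]$ vanishes on a ball of positive radius about the origin.
\end{definition}

This is the general shrinkage form (3.2) of \citet{lg}. Their Theorem~5.2 treats the case in which $A$ is an indicator, which we call a \emph{hard} filter.

Homogeneity enters through the following lemma. Its second part is the bound of \citet{bhat} in the radial direction.

\begin{lemma}\label{lem:euler}
For $h\neq0$ we have $\E_h[H(X)\,h\T Z]=k\psi(h)$, and
\[
K(h)^2\le\frac1{\Lambda_k(\|h\|)}\le\frac{\|h\|^2}{k^2},
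\qquad\text{where}\quad \Lambda_k(t)=\sum_{j=1}^k\binom kj^2\frac{j!}{t^{2j}} .
\]
\end{lemma}

\begin{proof}
Let $t=\|h\|$ and $\zeta=h\T Z/t$. Unbiasedness at $(1+u/t)h$ gives
\[
\E_h\big[H(X)e^{u\zeta-u^2/2}\big]=(1+u/t)^k\psi(h).
\]
Differentiating $j$ times at $u=0$ yields $\E_h[H(X)\He_j(\zeta)]=j!\binom kj t^{-j}\psi(h)$. The case $j=1$ is the first claim. The variables $\He_j(\zeta)$, $j\ge1$, are centered and orthogonal with variances $j!$. Bessel's inequality gives $\sigma^2(h)\ge\psi(h)^2\Lambda_k(t)$, and the first term of $\Lambda_k(t)$ is $k^2/t^2$.
\end{proof}

\subsection{The Cost of Hard Filtration}

For products, no choice of the preliminary test removes the losses of a hard filter. Moreover, the base estimator is minimax for the MSE-ratio.

\begin{lemma}\label{lem:hard}
Let $\psi(h)=h_1\cdots h_k$ and $d=k$. If $F$ is any event with $P_0(F)>0$, then $M(H\ind_{F^c},h)>1$ for some $h$. Also, $\sup_hM(\delta,h)\ge1$ for every estimator $\delta$.
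\end{lemma}

\begin{proof}
Give $h$ the prior $\N(0,\tau^2I_k)$, and let $u=\tau^2/(1+\tau^2)$. The posterior mean of $\psi(h)$ is $u^kH(X)$. The average excess risk of the hard filter is therefore
\[
\E\big[(2\psi(h)H-H^2)\ind_F\big]=(2u^k-1)\,\E[H^2\ind_F],
\]
which is positive for large $\tau$. The Bayes risk is $\tau^{2k}(1-u^k)$, and the prior mean of $\sigma^2(h)$ is $\tau^{2k}(u^{-k}-1)$. Hence $\sup_hM(\delta,h)\ge u^k$, and we let $\tau\to\infty$.
\end{proof}

\section{Filtration}\label{sec:filt}

\subsection{Characterization of Loss-Free Filtration}

The picture changes once the estimates that pass the filter may also be shrunk.

\begin{theorem}\label{thm:main}
An everywhere more efficient filtration estimator exists if and only if $k\ge2$. More precisely, the following hold in every dimension $d$.
\begin{enumerate}[label=\roman*.]
\item When $k=1$, no estimator has $M\le1$ everywhere and $M<1$ somewhere.
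\item When $k=2$, write $\psi=Q_1-Q_2$, where $Q_1$ and $Q_2$ are the positive and negative spectral parts of the form, and let $\tau_1,\tau_2\ge0$ be their traces. Then
\begin{equation}\label{eq:quad}
(Q_1(X)-\tau_1)_+-(Q_2(X)-\tau_2)_+
\end{equation}
is an everywhere more efficient filtration estimator.
\item When $k\ge3$, let $S=\|X\|^2+(4-d)_+$. Then
\begin{equation}\label{eq:high}
\frac{(S-c)_+}{S+c}\,H(X),\qquad 0<c\le\tfrac23k(k-2),
\end{equation}
is everywhere more efficient. For the largest $c$ it is a filtration estimator, unless $k=3$ and $d\le2$. In those two cases, the estimator with $c=1$ remains everywhere more efficient after it is set to zero on a small enough ball, whose radius does not depend on $\psi$.
\end{enumerate}
\end{theorem}

The filter in \eqref{eq:high} is the likelihood-ratio test of $h=0$. The shrinkage function is a positive-part version of the one used by \citet{stein}, but the reason it works is different. The gain comes from Euler's identity $h\T\nabla\psi(h)=k\psi(h)$, and is present even when $d=1$. As an example, for a chain of two mediators the estimator
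\[
\frac{(\|X\|^2-1)_+}{\|X\|^2+3}\,X_1X_2X_3
\]
has smaller MSE than $X_1X_2X_3$ at every parameter point.

\subsection{Case Study: A Single Mediator}

For one mediator the filter in \eqref{eq:quad} can be enlarged. Define
\begin{equation}\label{eq:med}
\delta_*(x)=\operatorname{sign}(x_1x_2)\,
\min\Big\{|x_1x_2|,\ \Big[\tfrac14(|x_1|+|x_2|)^2-\tfrac56\Big]_+\Big\}.
\end{equation}
This estimator is zero when $|x_1|+|x_2|\le\sqrt{10/3}$, and it never reverses the sign of the product.

\begin{theorem}\label{thm:med}
For $\psi(h)=h_1h_2$, the estimator $\delta_*$ is everywhere more efficient than $X_1X_2$. At the origin its filtration probability is $0.645$ and its MSE-ratio is $0.489$, to three decimals.
\end{theorem}

Thus nearly two thirds of the candidates with $\gamma=\beta=0$ are filtered, the MSE at that point is more than halved, and no parameter point pays for it.

\subsection{How Much Can Be Filtered}

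The radius of the filter in \eqref{eq:high} is about $0.82k$ for large $k$. The best possible constant is $s_*=(\log2)^{-1/2}\approx1.20$.

\begin{theorem}\label{thm:radius}
\leavevmode
\begin{enumerate}[label=\roman*.]
\item For every $0<s<s_*$ there are $N$ and $k_0$ such that, for all $k\ge k_0$, all $d$ and all $\psi$ of degree $k$, the estimator
\begin{equation}\label{eq:soft}
\big(1-(sk/\|X\|)^N\big)_+H(X)
\end{equation}
is everywhere more efficient.
\item Let $\psi(h)=h_1\cdots h_k$ and $d=k$. Over all estimators with $\sup_hM(\delta,h)\le1$, the infimum of $P_0(\delta\ne0)$ and the infimum of $M(\delta,0)$ are both
\[
\exp\Big\{-(1+o(1))\frac{k^2}{2\log2}\Big\},\qquad k\to\infty.
\]
In particular, if $s>s_*$ and $k$ is large, no such estimator vanishes on the ball of radius $sk$.
\end{enumerate}
\end{theorem}

A stricter filter must lose somewhere. This is the regime $L=1$ of \citet{lg}, in which their theorem allows the MSE-ratio to diverge. The next result gives the smallest possible loss.

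\begin{theorem}\label{thm:price}
Let $\psi(h)=h_1\cdots h_k$ and $d=k$. As $\varepsilon\to0$, uniformly in $k\ge1$,
\[
\inf_{\delta:\,P_0(\delta\neq0)\le\varepsilon}\ \sup_hM(\delta,h)
=(1+o(1))\max\Bigg\{1,\ \bigg[\Big(1+\frac{k}{2\log(1/\varepsilon)}\Big)^k-1\bigg]^{-1}\Bigg\}.
\]
\end{theorem}

For fixed $k$ the cost is asymptotic to $2k^{-2}\log(1/\varepsilon)$, and the proof shows that the hard likelihood-ratio filter attains it. When $k=1$ this is the familiar logarithmic price of doing well at a point \citep{bickel,brownlow}, and our lower bound is a two-point argument in the same spirit. The matching upper bound for growing $k$ rests on \eqref{eq:soft}.

\section{Local Asymptotic Analysis}\label{sec:local}

\subsection{General Base Estimators}

We now allow a general model, a general target $\Psi(\theta)$ and a general base estimator $T_n$. Let $P_{n,h}$ be the law of the data at $\theta_n=\theta_0+h/\sqrt n$, in coordinates in which the Fisher information at $\theta_0$ is the identity.

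\begin{assumption}\label{ass:lan}
For every $h\in\R^d$:
\begin{enumerate}[label=(\alph*)]
\item under $P_{n,0}$, $\log(dP_{n,h}/dP_{n,0})=h\T X_n-\|h\|^2/2+o_P(1)$, for statistics $X_n\rightsquigarrow\N(0,I_d)$;
\item $n^{k/2}(\Psi(\theta_n)-\Psi(\theta_0))\to\psi(h)$, a nonzero homogeneous polynomial of degree $k$;
\item under $P_{n,h}$, the variables $n^{k/2}(T_n-\Psi(\theta_n))$ have uniformly integrable squares, and their means tend to zero.
\end{enumerate}
\end{assumption}

In smooth parametric models, (a) holds with $X_n=\sqrt n(\hat\theta_n-\theta_0)$ for an efficient $\hat\theta_n$. Condition (b) holds for any smooth $\Psi$ whose first nonzero derivative at $\theta_0$ has order $k$. Condition (c) corresponds to Assumption~5.1 of \citet{lg} at the rate $n^{k/2}$, with the uniform integrability used in their proof made explicit.

\begin{theorem}\label{thm:lan}
Let Assumption~\ref{ass:lan} hold.
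\begin{enumerate}[label=\roman*.]
\item When $k\ge2$, let $A$ be the shrinkage function of any of the everywhere more efficient estimators constructed in Section~\ref{sec:filt}, and put
\[
T_n^A=(T_n-\Psi(\theta_0))A(X_n)+\Psi(\theta_0).
\]
Then $\limsup_n\MSE(T_n^A)/\MSE(T_n)<1$ under $P_{n,h}$, for every $h\in\R^d$.
\item When $k=1$ and $n\MSE(T_n)\to\|\nabla\psi\|^2$ for every $h$, no sequence of estimators has an upper limit of the MSE-ratio that is at most $1$ for every $h$ and below $1$ for some $h$.
\end{enumerate}
\end{theorem}

The function $A$ does not depend on $T_n$.

\subsection{Estimated Variances}

For a single mediator we can also treat estimated variances and parameter sequences that are not local. Let $\hat\sigma_\gamma/\sqrt n$ and $\hat\sigma_\beta/\sqrt n$ be positive standard errors for the estimators $\hat\gamma$ and $\hat\beta$, and put
\[
\widetilde T_n=\frac{\hat\sigma_\gamma\hat\sigma_\beta}{n}\,
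\delta_*\Big(\frac{\sqrt n\,\hat\gamma}{\hat\sigma_\gamma},\frac{\sqrt n\,\hat\beta}{\hat\sigma_\beta}\Big).
\]

\begin{corollary}
Let $(\gamma_n,\beta_n)$ be any parameter sequence along which $(\hat\sigma_\gamma,\hat\sigma_\beta)$ converges in probability to positive constants $(\sigma_\gamma,\sigma_\beta)$. Put
\[
h_n=\sqrt n\,(\gamma_n/\sigma_\gamma,\ \beta_n/\sigma_\beta),\qquad
Z_n=\sqrt n\,(\hat\gamma/\sigma_\gamma,\ \hat\beta/\sigma_\beta)-h_n .
\]
Assume that $Z_n\rightsquigarrow\N(0,I_2)$, and that $\|Z_n\|^4$ and $\hat\sigma_\gamma^2\hat\sigma_\beta^2$ are uniformly integrable. Then $\MSE(\widetilde T_n)/\MSE(\hat\gamma\hat\beta)$ tends to $M(\delta_*,h)<1$ if $h_n\to h$, and to $1$ if $\|h_n\|\to\infty$. In all cases its upper limit is at most $1$.
\end{corollary}

\begin{proof}
Rescale so that $\sigma_\gamma=\sigma_\beta=1$. Then
\[
e_n:=n(\hat\gamma\hat\beta-\gamma_n\beta_n)=Z_{n1}Z_{n2}+h_{n1}Z_{n2}+h_{n2}Z_{n1}.
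\]
Since $|x_1x_2|\le(|x_1|+|x_2|)^2/4$, we have $|\delta_*(x)-x_1x_2|\le5/6$, and so $n|\widetilde T_n-\hat\gamma\hat\beta|\le\frac56\hat\sigma_\gamma\hat\sigma_\beta$. If $h_n\to h$, both normalized squared errors are uniformly integrable, and the claim follows from the continuity of $\delta_*$. If $\|h_n\|\to\infty$, then $\E e_n^2/\|h_n\|^2\to1$ while $n(\widetilde T_n-\hat\gamma\hat\beta)$ is bounded in $L^2$, so the ratio tends to $1$. The last claim follows by taking subsequences.
\end{proof}

\section{Concluding Remarks}

Filtration of an efficient estimator has an unavoidable cost when the gradient of the target is nonzero at the point of shrinkage. Mediation effects are degenerate at that point, and for them a suitable filter improves the MSE everywhere. The longer the causal chain, the more can be filtered, and Theorems~\ref{thm:radius} and~\ref{thm:price} give the sharp asymptotic limits. For a fixed small $k$ we have not found the largest loss-free filter, and the constants in \eqref{eq:high} and \eqref{eq:med} are not claimed to be optimal. Our results concern estimation; a multiple test built on these filters needs its own calibration.

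\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts i and ii]
For $k=1$, rotate and rescale so that $\psi(h)=h_1$. Suppose that $M(\delta,\cdot)\le1$, with strict inequality at $h^*$. Average $\delta$ over its randomization and over independent $X_j\sim\N(h_j^*,1)$, $j\ge2$. By Jensen's inequality, the resulting function of $X_1$ has risk at most $1$ for all $h_1$, and below $1$ at $h_1^*$. This contradicts the admissibility of $X_1$ for a univariate normal mean under squared error \citep{hl}.

For $k=2$, let $Y_i=Q_i(X)-\tau_i$. Then $H=Y_1-Y_2$ and $\E_hY_i=Q_i(h)\ge0$. The two forms involve orthogonal subspaces, so $Y_1$ and $Y_2$ are independent. Put $e_i=(Y_i)_+-Q_i(h)$. Then $\E e_i\ge0$ and $\E e_i^2\le\var Y_i$. The last inequality is strict if $Q_i\neq0$, because then $P_h(Y_i<0)>0$. The risk of \eqref{eq:quad} is therefore
\[
\E e_1^2+\E e_2^2-2\,\E e_1\,\E e_2<\var Y_1+\var Y_2=\sigma^2(h).
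\]
The map $y\mapsto y_+$ is nondecreasing and $1$-Lipschitz. Hence \eqref{eq:quad} equals $AH$ with $0\le A\le1$, where we set $A=0$ on $\{H=0\}$. Since $Q_i(x)\le\tau_i\|x\|^2$, the function $A$ vanishes on the unit ball.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part iii]
Let $q$ be a nonincreasing function of $\|X\|$ with $\min\{1,c/S\}\le q\le1$, and let $A=(1-q)/(1+q)$. The choice $q=\min\{1,c/S\}$ gives \eqref{eq:high}. If $\psi(h)=0$, then $M(AH,h)<1$ because $0\le A<1$. So fix $h$ with $\psi(h)\neq0$, and write
\[
\lambda=\|h\|^2>0,\quad W=h\T Z,\quad Y=H/\psi(h),\quad \bar q=\E q,\quad D=\max\{d,4\},\quad B=\lambda+D+4c .
\]
We must show that the normalized gain
\[
G=\E\big[(Y-1)^2-(AY-1)^2\big]=\E\big[(1-A^2)Y^2-2(1-A)Y\big]
\]
is positive. By Lemma~\ref{lem:euler}, $\E Y=1$ and $\E[YW]=k$. As in the information-inequality method of \citet{hl}, we use nothing else about $Y$.

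\emph{Step 1: eliminating $Y$.} We have $1-A^2=4q/(1+q)^2$ and $1-A=2q/(1+q)$. For any real $\ell$, completing the square gives
\[
(1-A^2)Y^2-2(1-A+2\ell)Y\ \ge\ -\frac{(1-A+2\ell)^2}{1-A^2}
=-q-2\ell(1+q)-\ell^2\frac{(1+q)^2}{q}.
\]
Take $\ell=a+bW$, with constants $a,b\ge0$, and take expectations:
\begin{equation}\label{eq:dual}
G\ge2a(1-\bar q)+4kb-\bar q-2b\,\E[qW]-\E\big[\ell^2(1+q)^2/q\big].
\end{equation}

\emph{Step 2: choosing $a$ and $b$.} Since $\|h\pm Z\|^2=\lambda\pm2W+\|Z\|^2$, the symmetry of $Z$ and the monotonicity of $q$ give
\[
\E[qW]=\tfrac12\E\big[W\{q(h+Z)-q(h-Z)\}\big]\le0 .
\]
Also $(1+q)^2/q=q+2+1/q\le(S+4c)/c$, and
\[
\E[S+4c]=B,\qquad \E[W(S+4c)]=2\lambda,\qquad \E[W^2(S+4c)]=\lambda(B+2).
\]
Thus \eqref{eq:dual} yields
\[
G\ge2a(1-\bar q)+4kb-\bar q-c^{-1}\big\{a^2B+4ab\lambda+b^2\lambda(B+2)\big\}.
\]
Choosing $a=c/B$ and $b=2c(k-\lambda/B)/\{\lambda(B+2)\}$, we obtain
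\[
\frac{BG}{c}\ge1+\frac{4(k-\lambda/B)^2}{\lambda(1+2/B)}-(B+2c)\frac{\bar q}{c}.
\]
Let $0<\kappa\le\min\{k-1,D+4c\}$. Then $k-\lambda/B=k-1+(D+4c)/B\ge\kappa(1+1/B)$. As $(1+1/B)^2\ge1+2/B$, it follows that
\begin{equation}\label{eq:gain}
\frac{BG}{c}\ge1+\frac{4\kappa^2}{\lambda}-(\lambda+D+6c)\frac{\bar q}{c}.
\end{equation}

\emph{Step 3: an inverse moment.} Adding $D-d$ independent squared standard normals to $\|X\|^2$ gives a noncentral $\chi^2_D(\lambda)$ variable whose conditional mean given $X$ is $S$. Apply Jensen's inequality, integrate the Laplace transform, and use $v\le e^{v-1}$:
\begin{equation}\label{eq:inv}
\E\frac1S\le\int_0^\infty\frac{e^{-\lambda t/(1+2t)}}{(1+2t)^{D/2}}\,dt
=\frac12\int_0^1v^{D/2-2}e^{-\lambda(1-v)/2}\,dv<\frac1{\lambda+D-4}.
\end{equation}

\emph{Step 4: conclusion.} Take $q=\min\{1,c/S\}$ and $\kappa=(1+3c/2)^{1/2}$. The condition on $c$ says exactly that $\kappa\le k-1$, and $\kappa\le\kappa^2\le D+4c$. By \eqref{eq:gain} and \eqref{eq:inv},
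\[
\frac{BG}{c}>\frac{4+6c}{\lambda}-\frac{4+6c}{\lambda+D-4}\ge0 .
\]
The estimator vanishes when $\|X\|^2\le c-(4-d)_+$. For $c=\frac23k(k-2)$ the right side is positive, unless $k=3$ and $d\le2$.

In those cases take $c=1$ and $\kappa=2$. For $0<r\le1$, let $q=1$ on $\{\|X\|\le r\}$ and $q=1/S$ elsewhere. Now $D=4$ and $\bar q<1/\lambda+P_h(\|X\|\le r)$, so \eqref{eq:gain} gives
\[
BG>6/\lambda-(\lambda+10)P_h(\|X\|\le r).
\]
Projecting on the direction of $h$ shows that $P_h(\|X\|\le r)\le2r\varphi((\sqrt\lambda-1)_+)$. The function $\lambda(\lambda+10)\varphi((\sqrt\lambda-1)_+)$ is bounded, so a single small $r$ gives $G>0$ for all $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:med}]
Let $U=(X_1+X_2)/\sqrt2$ and $V=(X_1-X_2)/\sqrt2$. They are independent normals with unit variances and means $\mu$ and $\nu$, say. We have $X_1X_2=(U^2-V^2)/2$ and $h_1h_2=(\mu^2-\nu^2)/2$. Put $c=5/3$ and $g(u)=(c-u^2)_+$. The numbers $U^2$ and $V^2$ equal $(|X_1|\pm|X_2|)^2/2$ in some order, and $U^2$ is the larger when $X_1X_2>0$. Hence
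\[
2\delta_*(X)=\max\{U^2,c\}-\max\{V^2,c\}=\{U^2-1+g(U)\}-\{V^2-1+g(V)\}.
\]
Expanding the squared error gives
\begin{equation}\label{eq:medrisk}
4\sigma^2(h)\{M(\delta_*,h)-1\}=J(\mu)+J(\nu)-2m(\mu)m(\nu),
\end{equation}
where $m(\mu)=\E g(U)>0$ and $J(\mu)=\E[g(U)(c+U^2-2-2\mu^2)]$. It suffices to show that $J\le0$.

If $|\mu|\ge1$, the second factor in $J$ is at most $2c-4<0$ wherever $g(U)>0$. If $|\mu|<1$, the density of $|U|$ is proportional to $e^{-u^2/2}\cosh(\mu u)$. It is nonincreasing, since $\mu\tanh(\mu u)\le u$ for $u\ge0$. Under the measure $g(u)\,du$ on $[0,\sqrt c]$, its covariance with $u^2$ is therefore nonpositive, and
\[
\frac{\E[g(U)U^2]}{\E g(U)}\le\frac{\int_0^{\sqrt c}u^2g(u)\,du}{\int_0^{\sqrt c}g(u)\,du}=\frac c5 .
\]
Thus $J(\mu)\le m(\mu)(6c/5-2)=0$.

For the values at the origin, let $a=2\Phi(\sqrt c)-1\approx0.80329$ and $b=2\sqrt c\,\varphi(\sqrt c)\approx0.44766$. The filtration probability is $a^2\approx0.645$. Integration by parts gives
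\[
m(0)=(c-1)a+b\approx0.9832,\qquad J(0)=(c^2-2c-1)a+(1+c)b\approx-0.0558 .
\]
By \eqref{eq:medrisk}, $M(\delta_*,0)=1+\{J(0)-m(0)^2\}/2\approx0.489$.
\end{proof}

The remaining results of Section~\ref{sec:filt} use three standard facts about $Z\sim\N(0,I_d)$. If $f$ is $1$-Lipschitz, then $P(f(Z)-\E f(Z)>y)\le e^{-y^2/2}$ for $y>0$. If $f$ is Lipschitz, then $\var f(Z)\le\E\|\nabla f(Z)\|^2$. These are the Gaussian concentration and Poincar\'e inequalities \citep[Chapters~5 and~3]{blm}. If $f$ is a polynomial of degree at most $k$, then $\E f(Z)^4\le9^k(\E f(Z)^2)^2$, by hypercontractivity \citep[Chapter~5]{janson}.

Put $\Gamma(s)=(e^{1/s^2}-1)^{-1}$ and $\Gamma(0)=0$. This function is continuous and increasing, and $\Gamma(s_*)=1$.

\begin{lemma}\label{lem:soft}
Let $0<s<t$. There are $N\ge2$ and a sequence $\eta_k\to0$, depending only on $s$ and $t$, with the following property. For all $d$, all $\psi$ of degree $k$ and all $h$, the estimator $\delta$ in \eqref{eq:soft} satisfies
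\[
M(\delta,h)\le1+\omega\,\{\Gamma(t)-1+\eta_k\}\qquad\text{for some }\omega\in(0,1].
\]
\end{lemma}

\begin{proof}
Choose $N\ge2$ with $t^2(s/t)^N\le\Gamma(t)$. All $o(1)$ terms below refer to $k\to\infty$ and depend only on $s,t,N$. Let $r=sk$ and $\rho=\E_h\|X\|\ge\|h\|$, and put
\[
w=\Big(\frac r{\max\{r,\|X\|\}}\Big)^N,\qquad
\omega=\Big(\frac r{\max\{r,\rho\}}\Big)^N,\qquad
\xi=\big|\|X\|-\rho\big| .
\]
With $e=(H-\psi(h))/\sigma(h)$ and $K=K(h)$, we have $\delta=(1-w)H$ and
\begin{equation}\label{eq:three}
M(\delta,h)=\E[(1-w)^2e^2]-2K\,\E[w(1-w)e]+K^2\,\E w^2 .
\end{equation}
The ratio $\max\{r,\|X\|\}/\max\{r,\rho\}$ lies between $(1+\xi/r)^{-1}$ and $1+\xi/r$. By concentration, $P(\xi>y)\le2e^{-y^2/2}$. Hence $\E(1+\xi/r)^j=1+o(1)$ for each fixed $j$.

For the first term of \eqref{eq:three}, the Cauchy--Schwarz inequality and hypercontractivity give
\[
\E\big[e^2\ind_{\{\xi>k^{3/4}\}}\big]\le3^k\sqrt2\,\exp(-k^{3/2}/4)=o(1).
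\]
On $\{\xi\le k^{3/4}\}$ we have $w\ge(1-o(1))\omega$. The first term is therefore at most $1-\E[we^2]\le1-(1-o(1))\omega$.

For the second term, almost everywhere
\[
\|\nabla\{w(1-w)\}\|\le\frac{Nw}{\max\{r,\|X\|\}}\le\frac{N\omega}{\rho}(1+\xi/r)^{N+1}.
\]
Since $\E e=0$ and $\E e^2=1$, the Poincar\'e inequality gives $|\E[w(1-w)e]|\le(1+o(1))N\omega/\rho$. By Lemma~\ref{lem:euler}, $|K|\le\rho/k$. So the second term is $o(1)\omega$.

The third term is at most $(1+o(1))K^2\omega^2$, and it remains to show that $K^2\omega\le\Gamma(t)+o(1)$. This is trivial at $h=0$. If $\rho\le tk$, then $K^2\le1/\Lambda_k(tk)$. The $j$th term of $\Lambda_k(tk)$ tends to $t^{-2j}/j!$, so Fatou's lemma gives $1/\Lambda_k(tk)\le\Gamma(t)+o(1)$. If $\rho>tk$, then
\[
K^2\omega\le(\rho/k)^2(sk/\rho)^N\le t^2(s/t)^N\le\Gamma(t). \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:np}
Let $\psi(h)=h_1\cdots h_k$, $d=k$ and $0<b<1$. For $z>0$ let $h_z=(bz/\sqrt k)(1,\dots,1)$. Then
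\[
K(h_z)^2=\Gamma_k(bz),\qquad\text{where}\quad\Gamma_k(z)=\big[(1+k/z^2)^k-1\big]^{-1}.
\]
Moreover, $P_{h_z}(F)\to0$ as $z\to\infty$, uniformly over $k$ and over events $F$ with $P_0(F)\le e^{-z^2/2}$.
\end{lemma}

\begin{proof}
The first claim follows from $\sigma^2(h)=\prod_i(1+h_i^2)-\prod_ih_i^2$. Since $\|h_z\|=bz$, the Neyman--Pearson lemma gives $P_{h_z}(F)\le\Phi(\Phi^{-1}(e^{-z^2/2})+bz)$. This tends to zero because $\Phi^{-1}(e^{-z^2/2})\sim-z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
Part i is Lemma~\ref{lem:soft} with $s<t<s_*$, for which $\Gamma(t)<1$.

For the upper bounds in part ii, take the estimator of part i. We have $\sigma(0)=1$, and weighting the law of $Z$ by $\prod_iZ_i^2$ turns the $Z_i^2$ into independent $\chi_3^2$ variables. Hence
\[
P_0(\delta\neq0)\le P(\chi^2_k>s^2k^2),\qquad M(\delta,0)\le P(\chi^2_{3k}>s^2k^2).
\]
By concentration, both are at most $\exp\{-(sk-\sqrt{3k})^2/2\}$ for large $k$. Now let $s\uparrow s_*$.

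For the lower bounds, fix $s>s_*$. Suppose that for infinitely many $k$ there is an estimator with $\sup_hM\le1$ for which $P_0(\delta\neq0)$ or $M(\delta,0)$ is at most $e^{-s^2k^2/2}$. In either case $P_0(|\delta|>1)\le e^{-s^2k^2/2}$. Apply Lemma~\ref{lem:np} with $z=sk$ and $s_*/s<b<1$. Then $P_{h_z}(|\delta|\le1)\to1$, while $\psi(h_z)=(bs\sqrt k)^k\to\infty$. Consequently
\[
M(\delta,h_z)\ge(1-o(1))\,\Gamma_k(bsk)\to\Gamma(bs)>1,
\]
a contradiction. The last claim follows, since an estimator that vanishes on the ball of radius $sk$ has $P_0(\delta\ne0)\le\exp\{-(sk-\sqrt k)^2/2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Write $\varepsilon=e^{-z^2/2}$ and denote the left side by $\mathcal M$. We must show that $\mathcal M\sim\max\{1,\Gamma_k(z)\}$ along every sequence of pairs $(k,z)$ with $z\to\infty$. Passing to a subsequence, assume that $z/k\to a\in[0,\infty]$. Lemmas~\ref{lem:hard} and~\ref{lem:np} give, for each $0<b<1$,
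\begin{equation}\label{eq:lower}
\mathcal M\ge\max\{1,(1-o(1))\Gamma_k(bz)\}.
\end{equation}
By concentration, every estimator that vanishes on the ball of radius $r=z+\sqrt k$ satisfies the constraint.

Suppose that $a<\infty$, so that $k\to\infty$. Then $\Gamma_k(bz)\to\Gamma(ba)$ for $0<b\le1$; when $a=0$ this follows from $\Gamma_k(z)\le z^2/k^2$. If $a<s<t$, then $sk\ge r$ eventually, and Lemma~\ref{lem:soft} gives $\limsup\mathcal M\le\max\{1,\Gamma(t)\}$. Letting $t\downarrow a$ here and $b\uparrow1$ in \eqref{eq:lower} shows that $\mathcal M\to\max\{1,\Gamma(a)\}$.

Suppose that $a=\infty$. Then $r\sim z$ and $\Gamma_k(bz)\sim b^2z^2/k^2\to\infty$ for $0<b\le1$. For $\delta=H\ind_{\{\|X\|>r\}}$, Lemma~\ref{lem:euler} gives
\[
M(\delta,h)\le1+K(h)^2P_h(\|X\|\le r)\le1+k^{-2}\sup_{t\ge0}t^2\Phi(r-t).
\]
Splitting the supremum at $t=r+\sqrt r$ shows that it is at most $(1+o(1))r^2$. Hence $\mathcal M\le(1+o(1))z^2/k^2$, which matches \eqref{eq:lower} as $b\uparrow1$.
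\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lan}]
Let $Y_n=n^{k/2}(T_n-\Psi(\theta_0))$. The pairs $(X_n,Y_n)$ are tight under $P_{n,0}$. So every subsequence has a further subsequence along which they converge in law to some $(X,Y)$. By (a) and Le Cam's third lemma \citep[Theorem~6.6]{vdv}, along that subsequence they converge under every $P_{n,h}$, to the law with density $\exp(h\T X-\|h\|^2/2)$ relative to the limit at $h=0$. Thus $X\sim\N(h,I_d)$, and the conditional law of $Y$ given $X$ does not depend on $h$.

By (b) and (c), $\E_hY=\psi(h)$ and $\E_hY^2<\infty$ for all $h$. Completeness of the normal family gives $\E[Y\mid X]=H(X)$. Let $v(X)=\var(Y\mid X)$. Each of our functions $A$ is continuous almost everywhere and takes values in $[0,1]$. By uniform integrability, along the subsequence,
\begin{align*}
n^k\MSE(T_n)&\to\sigma^2(h)+\E_hv(X),\\
n^k\MSE(T_n^A)&\to\sigma^2(h)M(AH,h)+\E_h[A(X)^2v(X)].
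\end{align*}
The second limit is strictly smaller than the first. Starting from a subsequence that attains the upper limit of the ratio at the given $h$ proves part i.

For part ii, suppose that $T_n'$ is such a sequence. Then $Y_n'=\sqrt n(T_n'-\Psi(\theta_0))$ is tight under $P_{n,0}$, and the same argument gives a subsequential limit $(X,Y')$ in which $Y'$ is a randomized estimator in the normal model. By Fatou's lemma, $\E_h(Y'-\psi(h))^2\le\|\nabla\psi\|^2=\sigma^2(h)$ for all $h$, with strict inequality for some $h$. This contradicts part i of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
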